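# Minimax Convergence Rates for Predictive Densities of Bayesian Generalized Linear Models with a Symmetric Tensor Predictor

Claude

*Autonomous unpublished manuscript*

**Abstract.** This article studies generalized linear models whose predictor is a symmetric tensor of order $D$ on $V$ nodes. Guhaniyogi and Guha showed that, when the norms of the node vectors have a bounded sum, a rank $R$ model contracts at the squared Hellinger rate $RV/n$ up to logarithms. We show that this rate can be far from optimal. Under the same summability condition, a modified prior attains the squared rate $V^{(D-1)/(D+1)}n^{-D/(D+1)}$ for $V\le\sqrt n$ and $\{\log(eV/\sqrt n)/n\}^{1/2}$ for $V>\sqrt n$, for every rank and every bounded design. The same prior adapts to low rank, to node sparsity and to the size of the coefficient. For $R\le V^{D-1}$, a minimax lower bound matches the rate up to a constant when $n\le V^2R^{D+1}$, and up to a logarithm otherwise. We also prove that the original prior cannot attain these rates in general.

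**KEYWORDS:** Effective rank; Minimax lower bound; Posterior convergence rate; Spike-and-slab prior; Symmetric tensor

## 1 | INTRODUCTION

A brain connectome records a measurement for each pair of brain regions, and multilateral trade data record one for each group of countries. Such predictors are symmetric tensors with labeled nodes. They usually have far more cells than there are subjects, so a regression on them needs structure. One natural choice attaches a latent vector to each node and builds the coefficient of a cell from the vectors of its nodes.

Guha and Rodriguez (2018) introduced a Bayesian model of this kind for networks, and Guha and Rodriguez (2020) proved posterior consistency for network classification. The work closest to ours is that of Guhaniyogi and Guha (n.d.), hereafter GG, on generalized linear models (GLMs) with symmetric tensors of any order $D$. Their main theorem builds on Jiang (2007) and assumes that the norms of the true node vectors have a bounded sum. With $V$ nodes and fitted rank $R$, it gives the squared Hellinger rate $RV/n$ up to logarithms, and it requires $RV\log V=o(n)$.

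Two other lines of work supply benchmarks. For Gaussian tensor regression, Suzuki (2014) obtained a rank adaptive rate of order $RV\log(nV)/n$ without eigenvalue conditions. Summability also places the coefficient in an $\ell_1$ ball of dimension $q=\binom VD$. The rate for that ball is the convex aggregation rate of Tsybakov (2003), namely $q/n$ for $q\le\sqrt n$ and $\{\log(1+q/\sqrt n)/n\}^{1/2}$ otherwise. Yang and Dunson (2014) give Bayesian versions for Gaussian errors. For matrices with isotropic designs, Lecué and Mendelson (2017) treat max-norm balls, which bound the largest node norm instead of the sum.

The main contribution of this article is to identify the rate under the summability condition of GG and to attain it adaptively. The condition limits the number of rank one terms worth fitting to an *effective rank* $(n/V^2)^{1/(D+1)}$. This produces the rate $V^{(D-1)/(D+1)}n^{-D/(D+1)}$, which to our knowledge is new. For example, let $V=R=n^{1/4}$. The low rank and aggregation rates are then no better than $n^{-1/2}$, whereas the minimax rate is $n^{-7/12}$ for $D=2$ and $n^{-5/8}$ for $D=3$. Our theorem also covers $V\gg n$. For linear, logit and probit regression it allows the sum of the node norms to grow, which GG left as an open direction. These gains use a modified prior, and we prove that some modification is necessary.

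Several tools are borrowed. We use Maurey's sampling argument (Pisier, 1981). We combine it with the device of keeping the largest terms and sparsifying the rest, familiar from DeVore and Temlyakov (1996) and Wang et al. (2014). For $D=2$, the resulting approximation is related to the entropy bounds for Schatten classes of Hinrichs et al. (2017). The treatment of Gaussian priors follows van der Vaart and van Zanten (2008), and the testing scheme follows Ghosal et al. (2000).

Section 2 describes the model and the prior. Section 3 states the upper and lower bounds, and Section 4 discusses what remains open. Proofs are in the appendices.

## 2 | PROBLEM SETTING

### 2.1 | Notations

Fix $D\ge2$ and let $V\ge D$. A *cell* is a set $k=\{k_1,\dots,k_D\}$ of $D$ distinct nodes from $\{1,\dots,V\}$, and $\mathcal K$ is the set of cells. We identify a symmetric tensor having zero diagonal with an element of $\mathbb R^{\mathcal K}$. We write $\langle X,\Gamma\rangle=\sum_{k\in\mathcal K}x_k\Gamma_k$, and $\|\cdot\|$ denotes the Euclidean norm of any array.

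For a vector $u$, the tensor $u^{\otimes D}$ has entries $\prod_{h\in k}u_h$, so $\|u^{\otimes D}\|\le\|u\|^D$. A *design* is any probability measure $\nu$ on $[-1,1]^{\mathcal K}$, and $\|\Gamma\|_\nu^2=\int\langle X,\Gamma\rangle^2\,\nu(dX)$.

### 2.2 | Modeling Framework

Let $f_\alpha(y)=\exp\{a(\alpha)y+b(\alpha)\}$, $\alpha\in\mathbb R$, be nondegenerate probability densities with respect to a measure $\nu_y$. As in GG, $a$ and $b$ are continuously differentiable and $a'$ never vanishes. The data $\mathcal D_n=\{(X_i,y_i)\}_{i=1}^n$ are i.i.d. The predictors follow an unknown design $\nu$, and the response has conditional density $g_0=g_{\Gamma_0}$, where
$$g_\Gamma(y\mid X)=f_{\langle X,\Gamma\rangle}(y).$$
We call normal regression with known variance, logit regression and probit regression the *standard models*.

For integers $s,R\ge1$ and a real number $G\ge1$, let $\Theta(s,R,G)$ consist of the tensors
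$$\Gamma=\sum_{r=1}^R(\gamma^{(r)})^{\otimes D}\quad\text{with}\quad\sum_{h=1}^V\|\tilde\gamma_h\|\le G,\qquad\#\{h:\tilde\gamma_h\neq0\}\le s,\tag{1}$$
where $\tilde\gamma_h=(\gamma_h^{(1)},\dots,\gamma_h^{(R)})'$ is the vector of node $h$. The setting of GG is $s=V$, $R<V$ and $G$ fixed. The last requirement is their condition (e), read as boundedness, as in their proof. Hölder's inequality gives
$$|\Gamma_k|\le\prod_{h\in k}\|\tilde\gamma_h\|,\qquad|\langle X,\Gamma\rangle|\le G^D.\tag{2}$$

### 2.3 | Prior Structure

First draw three positive integers, a total node weight $m$, a rank $\rho$ and a scale index $\ell$, from
$$\Pi(m,\rho,\ell)\propto e^{-J},\qquad J=m\rho\ell+m\log(1+V/m).\tag{3}$$
Next draw $\zeta=(\zeta_1,\dots,\zeta_V)$ uniformly from the nonnegative integer vectors with sum $m$. Finally draw, independently across nodes and then across cells,
$$\tilde\gamma_h\sim N(0,\zeta_hI_\rho),\qquad\Gamma_k\sim N\Big(\lambda\sum_{r=1}^\rho\prod_{h\in k}\gamma_h^{(r)},\ \tau^2\prod_{h\in k}\zeta_h\Big),\tag{4}$$
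where $\tau^2=\rho/(nm^{D-1})$ and $\lambda=\tau e^{\ell}m^{-(D-1)/2}$.

When $\zeta_h\in\{0,1\}$, the law of $\tilde\gamma_h$ is the spike or the slab of GG. Larger values accommodate dominant nodes, and $\zeta_h=0$ still removes every cell containing $h$. Gaussian deviations around a low rank mean appear in Guha and Rodriguez (2018), and weights that decay exponentially in the number of parameters appear in Suzuki (2014). The prior depends only on $n$, $V$ and $D$.

## 3 | CONVERGENCE RATE ANALYSIS

Accuracy is measured by the Hellinger distance
$$d_H^2(g,g_0)=\iint\big(\sqrt{g(y\mid X)}-\sqrt{g_0(y\mid X)}\big)^2\,\nu_y(dy)\,\nu(dX).$$
The letters $c,C,M$ denote positive constants that may change from line to line. In Lemmas 1–3 they depend only on $D$. Elsewhere they may also depend on the family $f_\alpha$ and, if the model is not standard, on $G$. They never depend on $n,V,s,R,\nu$ or $\Gamma_0$.

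### 3.1 | Framework and Main Results

Define the signal level and the effective rank by
$$N=G^D\sqrt n,\qquad\rho_*=(N/s)^{2/(D+1)}.$$
Put
$$T_1=s\log(e+V/s)+sR\log(1+\rho_*/R),\qquad T_2=N\sqrt{\log(e+V/N)},$$
$$T=\min(T_1,T_2),\qquad\epsilon_n^2=\min(1,T/n).\tag{5}$$
The second term of $T_1$ is at most $s\rho_*$, however large $R$ is.

The first lemma reduces the number of nodes and the rank.

**Lemma 1.** *Let $j\ge1$ be an integer.*

*(a) For any design $\nu$ and any $\Gamma_0\in\Theta(V,R,G)$, there is $\Gamma^*\in\Theta(4j,R,4G)$ with $\|\Gamma^*-\Gamma_0\|_\nu^2\le8G^{2D}/j$.*

*(b) If $\sum_{r\le R}\|u^{(r)}\|^2\le B^2$, there are vectors $v^{(1)},\dots,v^{(2j)}$ with $\sum_r\|v^{(r)}\|^2\le2B^2$ and*
$$\Big\|\sum_{r\le R}(u^{(r)})^{\otimes D}-\sum_{r\le2j}(v^{(r)})^{\otimes D}\Big\|^2\le B^{2D}j^{1-D}.$$

The remainder in (b) is too large to be treated as bias. The Gaussian deviations in (4) absorb it, which leads to the following bound on the prior concentration.

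**Lemma 2.** *Let $\Gamma_0\in\Theta(s,R,G)$ and $T\le n$. For any $X_1,\dots,X_n\in[-1,1]^{\mathcal K}$,*
$$\Pi\Big(\sum_{i=1}^n\langle X_i,\Gamma-\Gamma_0\rangle^2\le CT,\ \max_i|\langle X_i,\Gamma\rangle|\le CG^D\Big)\ge e^{-CT}.$$

Although the deviations involve every active cell, they add little entropy.

**Lemma 3.** *For any design $\nu$ and integer $t\ge1$, there is a union $\mathcal P_t$ of at most $e^{Ct}$ balls of $\|\cdot\|_\nu$-radius $7\sqrt{t/n}$ such that $\Pi(\mathcal P_t^c)\le CVe^{-t/2}$.*

These lemmas yield the main theorem.

**Theorem 4.** *Let $\Pi$ be the prior (3)–(4). For all $n$ and $V$, every design, every $\Gamma_0\in\Theta(s,R,G)$ and every $\epsilon\ge M\epsilon_n$,*
$$E_{g_0}\Pi\{d_H(g_\Gamma,g_0)>\epsilon\mid\mathcal D_n\}\le Ce^{-cn\epsilon^2}.$$
*Consequently the predictive density $\hat g=\int g_\Gamma\,\Pi(d\Gamma\mid\mathcal D_n)$ satisfies $E_{g_0}d_H^2(\hat g,g_0)\le C\epsilon_n^2$.*

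The next theorem applies to all estimators, including those that know $s,R,G$ and the design.

**Theorem 5.** *There is a design, depending only on $V$ and $D$, such that for $D\le s\le V$,*
$$\inf_{\hat g}\sup_{\Gamma_0\in\Theta(s,R,G)}\Pr\nolimits_{g_0}\Big\{d_H^2(\hat g,g_0)\ge\frac cn\min(\underline T_1,T_2,n)\Big\}\ge c,$$
*where $\underline T_1=s\log(e+V/s)+s\min(R,\rho_*,s^{D-1})$.*

For $R\le s^{D-1}$, the two bounds differ by a factor of at most $C\log(e+\rho_*/R)$. This is a constant whenever $R\ge\rho_*$. In the setting of GG there are three regimes.

**Corollary 6.** *Fix $G$, and let $s=V$ and $R\le V^{D-1}$. Then*
$$\epsilon_n^2\asymp\begin{cases}\dfrac{RV}{n}\log\dfrac{en}{V^2R^{D+1}},&V^2R^{D+1}\le n,\\[3mm]V^{\frac{D-1}{D+1}}\,n^{-\frac{D}{D+1}},&V^2\le n<V^2R^{D+1},\\[2mm]\min\Big\{1,\sqrt{\log(eV/\sqrt n)/n}\Big\},&n<V^2.\end{cases}$$
*In the last two regimes this is the exact order of the minimax risk over coefficients and designs. In the first regime the minimax risk is at least $cRV/n$.*

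**Remark 1.** Let $\bar\epsilon_n$ be any rate allowed by Theorem 3 of GG, with fitted rank $R_n<V$ exceeding the true rank. Put $x_n=n\bar\epsilon_n^2/(R_nV)$. Their conditions (a) and (b) give $\log V+\log(1/\bar\epsilon_n^2)=o(x_n)$, and therefore
$$\log n=\log x_n+\log(R_nV)+\log(1/\bar\epsilon_n^2)=o(x_n).$$
Since $T_1=O(R_nV\log n)$, we always have $\epsilon_n=o(\bar\epsilon_n)$. Theorem 4 needs none of their conditions (a)–(d). For $V=n^\xi$ and polylogarithmic rank, their corollary gives $n^{-(1-\xi)/2}$ up to logarithms when $\xi<1$. Corollary 6 gives $(\log n/n)^{1/4}$ for every $\xi>1/2$.

**Remark 2.** The first regime has the form of the known low rank rate. The third has the form of the convex aggregation rate, with nodes in place of cells. The second improves on both. If $V=n^\xi$ and $R=n^\chi\le V^{D-1}$ with $2\xi<1<2\xi+(D+1)\chi$, it is smaller by a power of $n$ than each of $RV/n$, $q/n$ and $n^{-1/2}$.

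**Remark 3.** In the standard models $G$ may grow at any speed. For example, when $s=V\ge n$, Theorems 4 and 5 show that uniformly consistent estimation is possible if and only if $G^{2D}\log(e+V/N)=o(n)$. At the other extreme, bounded $s,R,G$ give $\epsilon_n^2=O\{\log(nV)/n\}$.

It remains to explain why the prior was changed. GG take $\Gamma=\sum_{r\le R_n}\lambda_r(\gamma^{(r)})^{\otimes D}$ with independent $\lambda_r\sim Ber\{1/(1+r^\eta)\}$, where $\eta>1$. Given $\Delta\sim U(0,1)$, their node vectors are i.i.d. from $\Delta N(0,I)+(1-\Delta)\delta_0$. Call this prior $\Pi_{GG}$.

**Proposition 7.** *Consider logit regression with $\Gamma_0=0$. There is $c>0$, depending only on $D$ and $\eta$, such that for all $n,V,R_n$ some design satisfies*
$$E_{g_0}\Pi_{GG}\{d_H^2(g_\Gamma,g_0)\ge c\min(1,V/n)\mid\mathcal D_n\}\ge c.$$

Thus $\Pi_{GG}$ misses the minimax rate by a power of $n$ when $V=n^\xi$ with $\xi>1/2$, and it can be inconsistent when $V\ge n$.

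## 4 | CONCLUSION

Under summability of the node norms, the difficulty of symmetric tensor regression is governed by the smaller of the true rank and the effective rank, until the aggregation rate takes over. A single prior adapts to this structure for every bounded design.

Some questions are left open. When $R\ll\rho_*$, our bounds can differ by the factor $\log(e+\rho_*/R)$. We do not claim sharpness when both $R$ and $\rho_*$ exceed $s^{D-1}$, a case outside the setting of GG. Node selection consistency and the cost of sampling from the posterior are not studied here.

## APPENDIX A

We first standardize the prior. Fix $\theta=(m,\rho,\ell,\zeta)$ and put $d=m\rho$, $w_h=\zeta_h/m$ and $S=\{h:\zeta_h>0\}$, so that $|S|\le m$. For $z=(z^{(1)},\dots,z^{(\rho)})$ with $z^{(r)}\in\mathbb R^S$, and for an array $U$ on the cells contained in $S$, define
$$F(z)=e^\ell m^{-(D-1)/2}\sum_{r=1}^\rho(z^{(r)})^{\otimes D},\qquad(AU)_k=\Big(\frac dn\prod_{h\in k}w_h\Big)^{1/2}U_k,$$
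with $(AU)_k=0$ on all other cells. Given $\theta$, the prior (4) is the law of
$$\Gamma=A\{F(z)+Z\},\tag{6}$$
where all entries of $z$ and $Z$ are independent $N(0,1)$. Since $\sum_k\prod_{h\in k}w_h\le1$,
$$E\langle X,AZ\rangle^2\le d/n\quad\text{for every }X\in[-1,1]^{\mathcal K}.\tag{7}$$

Given $m$, the number of possible $\zeta$ is $\binom{V+m-1}{m}\le\{e(1+V/m)\}^m\le e^J$. The sum $\sum_{m,\rho,\ell}e^{-J/2}$ is bounded by an absolute constant. The normalizing sum in (3) is at least $1/\{e(1+V)\}$, from the term $m=\rho=\ell=1$. Hence
$$\Pi(\theta)\ge ce^{-2J},\qquad\Pi(J>t)\le CVe^{-t/2},\qquad\#\{\theta:J\le t\}\le t^3e^t.\tag{8}$$

One perturbation bound serves for both prior mass and entropy.

**Lemma 8.** *Given $z$, put $\beta_r=1+\lfloor\|z^{(r)}\|^2/m\rfloor$ and $\delta_r=e^{-\ell}\beta_r^{-(D-1)/2}$. Let $\hat z$ have independent entries with $E\hat z=z$ and $\operatorname{Var}\hat z_h^{(r)}\le\delta_r^2$. Then $E\|F(\hat z)-F(z)\|^2\le2d$.*

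**Proof.** The nodes of a cell are distinct, so $E(\hat z^{(r)})^{\otimes D}=(z^{(r)})^{\otimes D}$. The variances of the entries of $(\hat z^{(r)})^{\otimes D}$ sum to at most
$$\frac{(\|z^{(r)}\|^2+m\delta_r^2)^D-\|z^{(r)}\|^{2D}}{D!}\le\frac{m\delta_r^2(2m\beta_r)^{D-1}}{(D-1)!}\le2m^De^{-2\ell}.$$
Sum over the independent components $r$ and multiply by $e^{2\ell}m^{1-D}$. ∎

### Proof of Lemma 1

(a) Discard the nodes with zero vectors. Put $p_h=\|\tilde\gamma_h\|/G$ and $\pi_h=\min(1,jp_h)$. Let the $\xi_h$ be independent, equal to $1/\pi_h$ with probability $\pi_h$ and to $0$ otherwise. Then $E\xi_h=1$ and $\operatorname{Var}\xi_h\le1/(jp_h)$.

Let $\Gamma^*$ have node vectors $\xi_h\tilde\gamma_h$. The expected number of nonzero vectors is at most $j$, and the expected sum of their norms is at most $G$. Moreover,
$$\langle X,\Gamma^*-\Gamma_0\rangle=\sum_{I\ne\emptyset}\Big(\sum_{k\supseteq I}x_k\Gamma_{0,k}\Big)\prod_{h\in I}(\xi_h-1),$$
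where $I$ ranges over sets of nodes. The terms are orthogonal. By (2), the inner sum is at most $G^D\prod_{h\in I}p_h$ in absolute value. Therefore
$$E\|\Gamma^*-\Gamma_0\|_\nu^2\le G^{2D}\Big\{\prod_h(1+p_h/j)-1\Big\}\le2G^{2D}/j.$$
By Markov's inequality, with positive probability none of the three quantities exceeds four times its bound.

(b) Order the vectors by decreasing norm, so that $\|u^{(r)}\|^2\le B^2/r$. Then
$$\mu:=\sum_{r>j}\|u^{(r)}\|^D\le B^Dj^{1-D/2}.$$
Keep the first $j$ vectors. If $\mu=0$, pad with zeros. Otherwise draw $j$ further vectors independently, each equal to $(\mu/j)^{1/D}u^{(r)}/\|u^{(r)}\|$ with probability $\|u^{(r)}\|^D/\mu$, for $r>j$.

Their squared norms sum to $j(\mu/j)^{2/D}\le B^2$. The sum of their tensor powers is unbiased for $\sum_{r>j}(u^{(r)})^{\otimes D}$, with mean squared error at most $\mu^2/j\le B^{2D}j^{1-D}$. Some realization meets this bound. ∎

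### Proof of Lemma 2

We first show that, for arbitrary $s,R,G$ and $\Gamma^*\in\Theta(s,R,G)$,
$$\Pi\Big(\sum_i\langle X_i,\Gamma-\Gamma^*\rangle^2\le CT_1,\ \max_i\langle X_i,\Gamma-\Gamma^*\rangle^2\le2+CT_1/n\Big)\ge e^{-CT_1}.\tag{9}$$

*Choice of $\theta$.* Let $\tilde\gamma_h$ be the node vectors of $\Gamma^*$. Take $m=2s$ and integers $\zeta_h\ge s\|\tilde\gamma_h\|/G$ with sum $m$. This is possible because the ceilings of these numbers sum to at most $2s$. For $h\in S$ put $u_h^{(r)}=\gamma_h^{(r)}/\sqrt{w_h}$. Since $w_h\ge\|\tilde\gamma_h\|/(2G)$, we have $\sum_r\|u^{(r)}\|^2\le2G^2$. There are two cases.

- If $R\le\rho_*$, take $\rho=R$, $v=u$ and $\ell=\lceil\frac{D+1}2\log(1+\rho_*/R)\rceil$.
- If $R>\rho_*$, take $j=\lceil\rho_*\rceil$, $\rho=2j$ and $\ell=1$, and obtain $v$ from Lemma 1(b).

In the second case $R\log(1+\rho_*/R)\ge\rho_*\log2$. Hence in both cases
$$J\le CT_1,\qquad N\le e^\ell m\rho^{(D+1)/2},\qquad\|v\|^2\le4G^2.\tag{10}$$

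We have $\Gamma^*=AY$ with $Y=\sqrt{n/d}\sum_r(u^{(r)})^{\otimes D}$. Define $\omega>0$ by $\omega^D=e^{-\ell}m^{(D-1)/2}\sqrt{n/d}$, and put $z_*=\omega v$. Then $F(z_*)=\sqrt{n/d}\sum_r(v^{(r)})^{\otimes D}$. By (10), $(\omega G)^D\le d^{D/2}$, so $\|z_*\|^2\le4d$.

In the first case $Y=F(z_*)$. In the second, $N^2\le s^2j^{D+1}$ and $d=4sj$, so
$$\|Y-F(z_*)\|^2\le2^DN^2j^{1-D}/d\le2^Dd.\tag{11}$$

*The low rank part.* Form $\beta_r$ and $\delta_r$ from $z_*$ as in Lemma 8, and note that $m\sum_r\beta_r\le5d$. Let $Q$ be the product Gaussian law with mean $z_*$ and variance $\delta_r^2$ in component $r$. Its Kullback–Leibler divergence from the standard Gaussian law is at most
$$\tfrac12\|z_*\|^2+m\sum_r\log(1/\delta_r)\le2d+d\ell+\tfrac{D-1}2m\sum_r\beta_r\le Cd\ell.$$
By Lemma 8, the event $\mathcal E=\{\|F(z)-F(z_*)\|^2\le4d\}$ has $Q(\mathcal E)\ge1/2$. By data processing, the divergence is at least $-Q(\mathcal E)\log\Pi(\mathcal E\mid\theta)-\log2$. Thus $\Pi(\mathcal E\mid\theta)\ge e^{-Cd\ell}$.

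*The deviations.* Consider the symmetric convex set
$$\mathcal C=\Big\{U:\ \sum_i\langle X_i,AU\rangle^2\le2d,\quad\langle X_i,AU\rangle^2\le2+2d/n\ \text{ for all }i\Big\}.$$
By (7) and Markov's inequality, $Z$ satisfies the first constraint with probability at least $1/2$. It satisfies each of the other $n$ constraints with probability at least $1-d/(2n+2d)\ge e^{-d/n}$.

The Gaussian correlation inequality (Royen, 2014) states that the centered Gaussian measure of an intersection of closed symmetric convex sets is at least the product of their measures. It gives $\Pr(Z\in\mathcal C)\ge e^{-d}/2$. For $z\in\mathcal E$, the array $U_0=Y-F(z)$ satisfies $\|U_0\|^2\le Cd$ by (11). By symmetry of $\mathcal C$,
$$\Pr(Z-U_0\in\mathcal C)\ge e^{-\|U_0\|^2/2}\Pr(Z\in\mathcal C)\ge e^{-Cd}.$$
Since $\Gamma-\Gamma^*=A(Z-U_0)$, these bounds together with (8) and (10) prove (9).

*Completion.* If $T=T_1$, apply (9) with $\Gamma^*=\Gamma_0$ and use (2).

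Suppose that $T=T_2$, and write $\Lambda=\log(e+V/N)$. Because $T_2\le n\le N^2$, we have $N/\sqrt\Lambda\ge1$. Apply Lemma 1(a) to the empirical distribution of the $X_i$, with $j=\lceil N/\sqrt\Lambda\rceil\le2N/\sqrt\Lambda$. This gives $\Gamma^*\in\Theta(4j,R,4G)$ with $\sum_i\langle X_i,\Gamma^*-\Gamma_0\rangle^2\le8T_2$. The value of $T_1$ for this class is at most
$$\frac{8N}{\sqrt\Lambda}\log\Big(e+\frac{V\sqrt\Lambda}N\Big)+(4j)^{\frac{D-1}{D+1}}(4^DN)^{\frac2{D+1}}\le CT_2.$$
Now (9), (2) and the triangle inequality finish the proof. ∎

### Proof of Lemma 3

By (8), it suffices to fix $\theta$ with $J\le t$ and to cover a set of conditional probability at least $1-3e^{-t}$ by $e^{Ct}$ balls. For such $\theta$ we have $d\le d\ell\le t$.

By (7), the quadratic form $U\mapsto\|AU\|_\nu^2$ has eigenvalues $\sigma_1^2\ge\sigma_2^2\ge\cdots$ with sum at most $t/n$. Let $P$ project onto the first $t$ eigenvectors, or onto all of them if there are fewer. Then
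$$\|A(I-P)U\|_\nu\le\|U\|/\sqrt n.\tag{12}$$
An $L$-Lipschitz function of a standard Gaussian vector exceeds its mean by $L\sqrt{2t}$ with probability at most $e^{-t}$. So with probability at least $1-3e^{-t}$,
$$\|z\|\le3\sqrt t,\qquad\|PZ\|\le3\sqrt t,\qquad\|A(I-P)Z\|_\nu\le3\sqrt{t/n}.\tag{13}$$

*Rounding $z$.* If $\|z\|\le3\sqrt t$, the integers of Lemma 8 satisfy $m\sum_r\beta_r\le10t$. There are at most $2^{10t}$ such sequences. Round each $z_h^{(r)}$, independently and without bias, to a neighboring point of $\delta_r\mathbb Z$. By Lemma 8, some outcome $\hat z$ satisfies $\|F(z)-F(\hat z)\|\le\sqrt{2t}$.

The integer vector $\hat z^{(r)}/\delta_r$ has at most $m$ coordinates and $\ell_1$ norm at most $mK_r$, where $K_r=2e^\ell\beta_r^{D/2}$. There are at most $2^m\binom{\lfloor mK_r\rfloor+m}{m}\le(4eK_r)^m$ such vectors, and
$$\sum_rm\log(4eK_r)\le C\Big(d\ell+m\sum_r\beta_r\Big)\le Ct.$$
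Hence $\hat z$ ranges over a fixed set of at most $e^{Ct}$ points.

*Covering the rest.* Put $U=F(z)-F(\hat z)+Z$, so that
$$\Gamma=AF(\hat z)+APU+A(I-P)U.$$
By (12) and (13), the last term has $\|\cdot\|_\nu$-norm at most $5\sqrt{t/n}$, and $\|PU\|\le5\sqrt t$.

In units of $\sqrt{t/n}$, the middle term therefore lies in an ellipsoid with at most $t$ semi-axes $e_i=5\sqrt n\,\sigma_i$. By the Cauchy–Schwarz inequality, $\sum_ie_i\le5t$. Take a maximal $2$-separated subset of this ellipsoid. The open unit balls around its points are disjoint and lie in the ellipsoid with semi-axes $2\max(1,e_i)$. Comparing volumes shows that the subset has at most $2^te^{5t}$ points. This gives the required cover, with radius $7\sqrt{t/n}$. ∎

## APPENDIX B

Write $H^2(\alpha,\alpha')$ and $KL(\alpha,\alpha')$ for the squared Hellinger distance and the Kullback–Leibler divergence between $f_\alpha$ and $f_{\alpha'}$.

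**Lemma 9.** *For every $K$ there are $\kappa,c_K,C_K>0$ such that, for $\alpha,\alpha'\in[-K,K]$,*
$$c_K(\alpha-\alpha')^2\le H^2(\alpha,\alpha')\le KL(\alpha,\alpha')\le\frac1\kappa\log\int f_\alpha^{1+\kappa}f_{\alpha'}^{-\kappa}\,d\nu_y\le C_K(\alpha-\alpha')^2.$$
*In a standard model, the last three inequalities hold on all of $\mathbb R^2$, with $\kappa=1$ and a single constant.*

**Proof.** The two middle inequalities hold for all densities. Let $\psi$ be the log-Laplace transform of $\nu_y$. It is smooth on the open interval $a(\mathbb R)$, where $\psi''>0$. With $\phi=a(\alpha)$ and $\phi'=a(\alpha')$,
$$H^2=2-2\exp\Big\{\psi\Big(\frac{\phi+\phi'}2\Big)-\frac{\psi(\phi)+\psi(\phi')}2\Big\},$$
$$\log\int f_\alpha^{1+\kappa}f_{\alpha'}^{-\kappa}\,d\nu_y=\psi\{\phi+\kappa(\phi-\phi')\}-(1+\kappa)\psi(\phi)+\kappa\psi(\phi').$$
For small $\kappa$, all arguments stay in a compact subinterval of $a(\mathbb R)$. Since $a$ is bi-Lipschitz on $[-K,K]$, second order Taylor expansions give the outer inequalities.

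In the normal and logit models, $a$ is linear and $\psi''$ is bounded, so the upper bound is global. A probit response is a function of an $N(\alpha,1)$ variable, so it inherits the normal bound by data processing. ∎

### Proof of Theorem 4

Since $d_H\le\sqrt2$, we may take $M\ge2$ and assume $T\le n$. Then $T\ge1$ and $\log V\le2T$. Indeed, $\log V\le T_1$ always holds, and if $T_2\le n$, then $\log V\le\log(e+V/N)+\log N\le2T_2$.

Let $L(\Gamma)=\prod_i(g_\Gamma/g_0)(y_i\mid X_i)$ and $I_n=\int L\,d\Pi$. In addition to Lemma 3, we need two conditions.

(i) For some constant $\kappa>0$ and all $t>0$, $\Pr_{g_0}(I_n<e^{-t/4})\le e^{\kappa(CT-t/4)}$.

(ii) Suppose that a $\|\cdot\|_\nu$-ball of radius at most $c\epsilon$ contains some $\Gamma_1$ with $d_H(g_{\Gamma_1},g_0)>\epsilon$. Then there is a test of $g_0$ against the whole ball with both error probabilities at most $e^{-cn\epsilon^2}$.

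*Proof of condition (i).* Condition on the predictors, and let $\mathcal B$ be the set in Lemma 2. Jensen's inequality gives
$$I_n^{-\kappa}\le\Pi(\mathcal B)^{-\kappa}\int L^{-\kappa}\,d\Pi(\cdot\mid\mathcal B).$$
Apply Lemma 9 with $K=CG^D$, or in its global form for a standard model. For $\Gamma\in\mathcal B$ it gives
$$E_{g_0}(L^{-\kappa}\mid X_1,\dots,X_n)\le\exp\Big(C\kappa\sum_i\langle X_i,\Gamma-\Gamma_0\rangle^2\Big)\le e^{C\kappa T}.$$
Thus $E_{g_0}I_n^{-\kappa}\le e^{C\kappa T}$, and Markov's inequality applies.

*Proof of condition (ii).* In a standard model, Lemma 9 gives $d_H(g_\Gamma,g_{\Gamma_1})\le C\|\Gamma-\Gamma_1\|_\nu$. For small $c$, the ball therefore lies within Hellinger distance $\epsilon/2$ of $g_{\Gamma_1}$. The Le Cam–Birgé theorem provides a test of $g_0$ against this Hellinger ball with errors at most $e^{-n\epsilon^2/8}$ (Ghosal et al., 2000, Section 7).

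For any other family, the constants may depend on $G$. Let $\varphi(y)=\operatorname{sign}(a')\tanh y$ and $\mu(\alpha)=E_\alpha\varphi(y)$. The function $\mu$ is bounded, and its derivative $|a'(\alpha)|\operatorname{Cov}_\alpha(y,\tanh y)$ is positive and continuous. Write $[x]=\max\{-1,\min(1,x)\}$. For $|\alpha_0|\le G^D$ and every $\alpha\ne\alpha_0$, monotonicity of $\mu$ and Lemma 9 give
$$0<c_1\le\frac{\mu(\alpha)-\mu(\alpha_0)}{[\alpha-\alpha_0]}\le c_2,\qquad H^2(\alpha,\alpha_0)\le C[\alpha-\alpha_0]^2.$$

Put $u_\Gamma(X)=[\langle X,\Gamma-\Gamma_0\rangle]$ and $\sigma=\|u_{\Gamma_1}\|_{L_2(\nu)}$, so that $\sigma\ge\epsilon/\sqrt C$. Truncation is a contraction. For small $c$, every $\Gamma$ in the ball therefore satisfies $\|u_\Gamma-u_{\Gamma_1}\|_{L_2(\nu)}\le c_1\sigma/(2c_2)$. Consider
$$W_i=u_{\Gamma_1}(X_i)\{\varphi(y_i)-\mu(\langle X_i,\Gamma_0\rangle)\}.$$
Under $g_0$ its mean is $0$. Under $g_\Gamma$ its mean is at least
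$$c_1\sigma^2-c_2\sigma\|u_\Gamma-u_{\Gamma_1}\|_{L_2(\nu)}\ge c_1\sigma^2/2.$$
In both cases $|W_i|\le2$ and $EW_i^2\le4\sigma^2$. Reject when the average of the $W_i$ exceeds $c_1\sigma^2/4$. Bernstein's inequality bounds both errors by $e^{-cn\sigma^2}$, which proves (ii).

*Completion.* Take $t=\lfloor c_0n\epsilon^2\rfloor$, with $c_0$ so small that the balls of Lemma 3 meet the radius requirement in (ii). Use the maximum of the tests for those balls that intersect $\{d_H>\epsilon\}$. Split according to whether this test rejects and whether $I_n<e^{-t/4}$. Fubini's theorem gives
$$E_{g_0}\Pi(d_H>\epsilon\mid\mathcal D_n)\le e^{Ct-cn\epsilon^2}+e^{\kappa(CT-t/4)}+e^{t/4}\big(CVe^{-t/2}+e^{-cn\epsilon^2}\big).$$
Recall that $n\epsilon^2\ge M^2T$ and $V\le e^{2T}$. Choosing $c_0$ small and then $M$ large bounds the right side by $Ce^{-cn\epsilon^2}$. Integrating this tail bound and using convexity of $d_H^2$ gives the claim about $\hat g$. ∎

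### Proof of Corollary 6

A fixed $G$ affects (5) only through bounded factors, so take $G=1$.

If $V\le\sqrt n$, then $\rho_*\ge1$ and
$$V\log2\le VR\log(1+\rho_*/R)\le V\rho_*\le\sqrt n\le\min(T_2,n).$$
Hence $n\epsilon_n^2\asymp VR\log(1+\rho_*/R)$. The cases $R\le\rho_*$ and $R>\rho_*$ give the first two regimes.

If $V>\sqrt n$, then $T_2\le CV\le C\min(T_1,\underline T_1)$, which gives the third regime. The lower bounds follow from Theorem 5. ∎

## APPENDIX C

### Proof of Theorem 5

Choose disjoint sets $\mathcal N_1,\dots,\mathcal N_D$ of $\lfloor V/D\rfloor$ nodes each. Call a cell *transversal* if it has one node in each set. Let $x_k$ be independent uniform signs on the transversal cells, and zero elsewhere. Then $g_\Gamma$ depends only on the transversal entries of $\Gamma$, and $\|\Gamma\|_\nu$ is their Euclidean norm. Put $v=\lfloor s/D\rfloor\ge1$.

*Step 1: comparison of distances.* Let $\|\Gamma\|_\nu,\|\Gamma'\|_\nu\le1$, and let $\alpha,\alpha'$ be the two linear predictors. Then $E(\alpha-\alpha')^4\le3\|\Gamma-\Gamma'\|_\nu^4$, and the event $\{\max(|\alpha|,|\alpha'|)>5\}$ has probability at most $2/25$. By the Cauchy–Schwarz inequality, this event carries at most half of $E(\alpha-\alpha')^2$. Lemma 9 with $K=5$ yields
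$$d_H^2(g_\Gamma,g_{\Gamma'})\ge c\|\Gamma-\Gamma'\|_\nu^2.\tag{14}$$

*Step 2: a packing bound.* Fix $p$ transversal cells, an integer $1\le j\le p$ and $\bar\delta>0$. Suppose that every array supported on at most $j$ of these cells, with entries bounded by $\bar\delta$, is the transversal part of a member of $\Theta(s,R,G)$. We claim that the lower bound holds with squared rate
$$\frac cn\min\{nj\bar\delta^2,\ j\log K,\ n\},\qquad K=2\lfloor p/j\rfloor.\tag{15}$$

Form $j$ disjoint groups of $\lfloor p/j\rfloor$ cells. In each group, give one cell the value $\pm\delta$ and the others zero, where
$$\delta^2=\min\{\bar\delta^2,\ c_0(\log K)/n,\ 1/j\}.$$
These arrays are words of length $j$ over $K$ letters. A Hamming ball of radius $j/8$ contains at most $2^{0.55j}K^{j/8}\le K^{3j/4}$ words. So there are $Q\ge K^{j/4}>1$ words at mutual Hamming distances above $j/8$.

Together with the zero array, they have norms at most $1$ and squared distances at least $j\delta^2/4$. By Lemma 9 and (2), each sampling law has divergence at most $Cnj\delta^2$ from the law under the zero array. This is at most $(\log Q)/10$ when $c_0$ is small.

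Fano's inequality (Tsybakov, 2009, Theorem 2.5) applies to $Q\ge2$ alternatives satisfying this divergence bound. It states that, under one of the $Q+1$ laws, any estimator errs by at least half the minimal separation with probability bounded below by an absolute constant. Together with (14), this proves (15).

*Step 3: arrays contained in the class.* For $l=2,\dots,D$, choose $B_l\subset\mathcal N_l$ whose size $\rho_l\le v$ is a power of two, with $\rho=\prod_l\rho_l\le R$. Let $W_l$ be a Hadamard matrix of order $\rho_l$ with rows indexed by $B_l$. Index the rank one terms by $r=(r_2,\dots,r_D)$ and put
$$\gamma_h^{(r)}=\frac{G}{D\rho_l\sqrt\rho}\,W_l(h,r_l),\qquad h\in B_l.$$
The node norms in each $B_l$ sum to $G/D$. Give zero vectors to all nodes outside $\mathcal N_1\cup B_2\cup\dots\cup B_D$.

For $h\in\mathcal N_1$, the slice of $\Gamma$ on $\{h\}\times B_2\times\dots\times B_D$ equals
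$$(G/D)^{D-1}\rho^{-D/2}\,O\tilde\gamma_h,\qquad O=\rho^{-1/2}W_2\otimes\dots\otimes W_D.$$
The matrix $O$ is orthogonal. Hence $\Theta(s,R,G)$ realizes every array on $\mathcal N_1\times B_2\times\dots\times B_D$ that has at most $v$ nonzero slices, with norms summing to at most $(G/D)^D\rho^{-D/2}$.

*Step 4: the cost of locating nodes.* Take $\rho=1$, $p=\lfloor V/D\rfloor$, $j\le v$ and $\bar\delta=(G/D)^D/j$. Then (15) is at least
$$(c/n)\min\{N^2/j,\ j\log(e+V/j),\ n\}.$$
Let $j_0=N/\sqrt{\log(e+V/N)}$.

- If $j_0\ge v$, take $j=v$. Then $N^2/j\ge T_2$ and $j\log(e+V/j)\ge cs\log(e+V/s)$.
- If $1\le j_0<v$, take $j=\lfloor j_0\rfloor$. The first two terms are then at least $T_2/2$.
- If $j_0<1$, take $j=1$. Then $\log(e+V)>N^2\ge n$.

In every case we obtain the squared rate
$$(c/n)\min\{s\log(e+V/s),\ T_2,\ n\}.\tag{16}$$
If $\rho_*<1$, this already proves the theorem.

*Step 5: the cost of rank.* Suppose $\rho_*\ge1$. The sizes $\rho_l$ can be chosen so that
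$$c\min(R,\rho_*,s^{D-1})\le\rho\le\min(R,\rho_*).$$
Use $v$ slices, with $p=j=v\rho$ and $\bar\delta=(G/D)^D\rho^{-(D+1)/2}/v$. Since $N^2\ge v^2\rho^{D+1}$,
$$nj\bar\delta^2=\frac{N^2}{D^{2D}v\rho^D}\ge cv\rho.$$
So (15) is at least $(c/n)\min(v\rho,n)$. The larger of this bound and (16) is at least $(c/n)\min(\underline T_1,T_2,n)$. ∎

### Proof of Proposition 7

Choose disjoint node sets $B_0,B_1,B_2$ with $|B_0|=D-2$ and $|B_1|=|B_2|=v=\lfloor(V-D+2)/2\rfloor$. Then $v\ge V/(2D)$. Put $\delta^2=4^{1-D}\min(1,v/n)$. Let $X$ equal $\delta$ on the single cell $B_0\cup\{h,h'\}$ and zero elsewhere, with $(h,h')$ uniform on $B_1\times B_2$. Write $\Gamma_{hh'}$ for the coefficient of this cell, and $\gamma_h=\gamma_h^{(1)}$.

Let $\mathcal A$ be the event on which the following hold:

- $\lambda_1=1$ and $\lambda_r=0$ for $r>1$;
- $1\le|\gamma_h|\le2$ for $h\in B_0$;
- in each of $B_1$ and $B_2$, $\sum_h\gamma_h^4\le4v$ and at least $v/10$ nodes have $|\gamma_h|\ge1$.

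The first requirement has probability at least $\frac12\prod_{r\ge2}(1+r^{-\eta})^{-1}>0$. Given any $\Delta\ge1/2$, we have $E\gamma_h^4\le3$ and $\Pr(|\gamma_h|\ge1)>0.15$. By Chebyshev's inequality, the probability of the third requirement then tends to one as $v\to\infty$, uniformly in such $\Delta$. For bounded $v$ it is bounded below, since it suffices that all $|\gamma_h|\in[1,\sqrt2]$. The second requirement involves only $D-2$ further nodes. Thus $\Pi_{GG}(\mathcal A)\ge c$.

On $\mathcal A$, the linear predictor has absolute value at least $\delta$ with design probability at least $1/100$. Hence $d_H^2(g_\Gamma,g_0)\ge c\delta^2$ there.

Let $I_{\mathcal A}=\int L\,d\Pi_{GG}(\cdot\mid\mathcal A)$, which has mean one under $g_0$. Since $f_\alpha(y)/f_0(y)=1+(2y-1)\tanh(\alpha/2)$,
$$E_{g_0}I_{\mathcal A}^2=E(1+U)^n\le Ee^{nU},\qquad U=\frac1{v^2}\sum_{h,h'}\tanh\frac{\delta\Gamma_{hh'}}2\tanh\frac{\delta\Gamma'_{hh'}}2,$$
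where $\Gamma,\Gamma'$ are independent draws from $\Pi_{GG}(\cdot\mid\mathcal A)$.

Condition on the factors in $B_0$ and on the absolute values of all other factors. Because $\tanh$ is odd, $nU=\sigma_1'W\sigma_2$, where $\sigma_1,\sigma_2$ are independent vectors of uniform signs and $W$ is a fixed matrix. The bound $|\tanh x|\le|x|$ and the fourth moment constraints give
$$\|W\|\le nv^{-2}\delta^2\,4^{D-3}\cdot4v\le1/4.$$
Replacing each sign vector in turn by a standard Gaussian vector can only increase the exponential moment, since $\cosh x\le e^{x^2/2}$. Therefore
$$Ee^{\sigma_1'W\sigma_2}\le\det(I-W'W)^{-1/2}\le(1-\|W\|^2)^{-1/2}<1.04.$$

By Chebyshev's inequality, $I_{\mathcal A}\ge1/2$ with probability at least $0.84$. By Markov's inequality, $\int L\,d\Pi_{GG}\le2$ with probability at least $1/2$. Both hold with probability at least $1/3$, and then $\Pi_{GG}(\mathcal A\mid\mathcal D_n)\ge\Pi_{GG}(\mathcal A)/4$. ∎

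## REFERENCES

DeVore, R. A. and Temlyakov, V. N. (1996) Some remarks on greedy algorithms. *Advances in Computational Mathematics*, **5**, 173–187.

Ghosal, S., Ghosh, J. K. and van der Vaart, A. W. (2000) Convergence rates of posterior distributions. *The Annals of Statistics*, **28**, 500–531.

Guha, S. and Rodriguez, A. (2018) Bayesian regression with undirected network predictors with an application to brain connectome data. *arXiv:1803.10655*.

Guha, S. and Rodriguez, A. (2020) High dimensional Bayesian network classification with network global-local shrinkage priors. *arXiv:2009.11401*.

Guhaniyogi, R. and Guha, S. (n.d.) Convergence rate for predictive densities of Bayesian generalized linear models with a scalar response and symmetric tensor predictor. Manuscript.

Hinrichs, A., Prochno, J. and Vybíral, J. (2017) Entropy numbers of embeddings of Schatten classes. *Journal of Functional Analysis*, **273**, 3241–3261.

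Jiang, W. (2007) Bayesian variable selection for high dimensional generalized linear models: convergence rates of the fitted densities. *The Annals of Statistics*, **35**, 1487–1511.

Lecué, G. and Mendelson, S. (2017) Regularization and the small-ball method II: complexity dependent error rates. *Journal of Machine Learning Research*, **18**. *arXiv:1608.07681*.

Pisier, G. (1981) Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle 1980–1981*, exposé 5. École Polytechnique.

Royen, T. (2014) A simple proof of the Gaussian correlation conjecture extended to some multivariate gamma distributions. *Far East Journal of Theoretical Statistics*, **48**, 139–145.

Suzuki, T. (2014) Convergence rate of Bayesian tensor estimator: optimal rate without restricted strong convexity. *arXiv:1408.3092*.

Tsybakov, A. B. (2003) Optimal rates of aggregation. In *Learning Theory and Kernel Machines*, 303–313. Springer.

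Tsybakov, A. B. (2009) *Introduction to Nonparametric Estimation*. Springer.

van der Vaart, A. W. and van Zanten, J. H. (2008) Rates of contraction of posterior distributions based on Gaussian process priors. *The Annals of Statistics*, **36**, 1435–1463.

Wang, Z., Paterlini, S., Gao, F. and Yang, Y. (2014) Adaptive minimax regression estimation over sparse $\ell_q$-hulls. *Journal of Machine Learning Research*, **15**, 1675–1711.

Yang, Y. and Dunson, D. B. (2014) Minimax optimal Bayesian aggregation. *arXiv:1403.1345*.
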